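# The computational price of choosing many smoothing parameters in functional linear models

Claude

*Autonomous unpublished manuscript*

**Summary.** A smoothing spline fit of a functional linear model has one smoothing parameter for each of its $d$ coefficient functions. We ask how closely a polynomial time estimator can approach the prediction risk of the best-tuned spline, when the errors are independent and Gaussian with known variance. Suppose that the continuous learning-with-errors problem requires exponential time. We prove that every polynomial time estimator, whether or not it is a spline, then loses a factor $N^\eta$ on some designs on which exhaustive search loses only a constant factor. Here $N$ is the number of observations and $\eta>0$ depends on the exponent in the running time. A subexponential hardness assumption for learning parity with noise gives a loss larger than every power of $\log N$. In the other direction, when its raw estimates exist, a version of the two-step estimator of Fan and Zhang loses at most a factor of order $\kappa^2$, where $\kappa$ is the condition number of their correlation matrix. A second polynomial time estimator loses at most a factor of order $d$ on every design. Under the first assumption, neither the power of $\kappa$ nor the power of $d$ can be replaced by a subpolynomial function.

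*Keywords*: Computational lower bounds; Functional analysis of variance; Functional linear models; Oracle inequalities; Smoothing parameter selection; Two-step estimation

## 1. Introduction

In a longitudinal study, responses and covariates are recorded on each subject at some of the times $t_1<\dots<t_T$. A standard description of their association is the functional linear model

$$Y_i(t_j)=\sum_{r=1}^d X_{ir}(t_j)\,\beta_r(t_j)+\epsilon_{ij}. \tag{1.1}$$

Hoover *et al.* (1998) and Brumback and Rice (1998) fitted such models by smoothing splines. The curves $\beta_r$ may differ in smoothness, so it is natural to give each its own smoothing parameter. In functional analysis of variance (ANOVA) the number of curves is large. Fan and Zhang (2000) discussed an example with 91 curves and posed the choice of the 91 smoothing parameters as a challenge. Their remedy was to fit a linear model at each time and then to smooth each coefficient separately, so that only one-dimensional searches remain.

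Two questions follow. How much accuracy does this shortcut give up, relative to the best-tuned spline? Could a better algorithm avoid the loss altogether?

For a single smoothing parameter the position is well understood. Mallows's criterion is asymptotically optimal (Li, 1986) and obeys a dimension-free oracle inequality (Kneip, 1994), and aggregation reduces the excess risk to a constant multiple of the error variance (Bellec and Yang, 2020). For several parameters, Gu and Ma (2005) and Feng and Simon (2020) gave statistical guarantees for cross-validation criteria, but no efficient way of finding their global minimizers. The algorithms in common use are local searches (Gu and Wahba, 1991; Wood, 2000). We know of no earlier lower bound on the risk that fast procedures can attain relative to the best-tuned spline.

Showing that a particular criterion is hard to minimize would not settle the matter. The two-step estimator is not a member of the spline family, and another estimator outside the family might match the best member without identifying it. Our main result applies to *all* polynomial time estimators. Under an exponential hardness assumption from lattice cryptography, each of them loses a power of the sample size on some designs. On the same designs exhaustive search loses only a constant factor, so the obstacle is computational.

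We complement this with two unconditional upper bounds. The two-step method is within a constant factor of the best-tuned spline whenever the correlation matrix of its raw estimates is well conditioned, however many curves there are. A different estimator is within a factor of order $d$ for every design. Hard designs must therefore have both many curves and strong collinearity.

The closest lower bounds concern sparse regression. Those of Zhang *et al.* (2014) and Foster *et al.* (2015) apply to estimators that return a sparse coefficient vector. Buhai *et al.* (2024) and Kelner *et al.* (2024) gave evidence, from restricted classes of algorithms, of a gap for general predictors, and Gupte *et al.* (2024) gave reductions from lattice problems. These results compare the risk with the number of non-zero coefficients. They do not transfer directly to our problem, because the spline already pays for an unpenalized line for each of the $d$ covariates.

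Our construction borrows two ideas. The first is that a periodic function of an inner product is close to a low degree polynomial on most inputs. Daniely (2016) used this for the hardness of learning half-spaces, and Alman and Williams (2017) for matrix rigidity; see also Diakonikolas *et al.* (2022) and Tiegel (2023) for related reductions from lattice problems. Under squared error loss this idea is not enough, because the polynomial is very large on the remaining inputs. The second idea is locality-sensitive hashing (Indyk and Motwani, 1998; Charikar, 2002). We use it to build covariates that let one particular choice of smoothing parameters absorb all those inputs at small cost.

Section 2 defines the benchmark and Section 3 describes the two fast estimators. Section 4 constructs the hard designs. The results are stated in Section 5, and conditions and proofs are collected in Appendix A.

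## 2. The best-tuned spline

Take $T\geqslant3$ and $t_j\in[0,1]$, and treat the design as fixed. The errors are independent $N(0,1)$ variables. Stack the $N$ responses in a vector $y$ and write $\beta_r$ also for $(\beta_r(t_1),\dots,\beta_r(t_T))^{\rm T}$. Model (1.1) becomes

$$y=\mu+\epsilon,\qquad \mu=\sum_{r=1}^d X_r\beta_r,$$

where $X_r$ is an $N\times T$ matrix that holds the values of the $r$th covariate.

Let $b^{\rm T}Pb$ be the minimum of $\int_0^1 f''^2$ over functions with $f(t_j)=b_j$ for all $j$. For $\lambda\in(0,\infty]^d$ the cubic spline fit minimizes

$$\Big\|y-\sum_r X_rb_r\Big\|^2+\sum_r\lambda_r\,b_r^{\rm T}Pb_r, \tag{2.1}$$

where $\lambda_r=\infty$ forces $b_r$ to be linear in time. Let $\Pi_0$ be the projection onto $\sum_rX_r\ker(P)$, a space of dimension at most $2d$. Profiling out the linear parts shows that the fitted vector is $S_\lambda y$, where

$$S_\lambda=\Pi_0+K_\lambda(I+K_\lambda)^{-1},\qquad K_\lambda=\sum_r\lambda_r^{-1}K_r,\qquad K_r=(I-\Pi_0)X_rP^+X_r^{\rm T}(I-\Pi_0), \tag{2.2}$$

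and $P^+$ is the Moore–Penrose inverse.

The *risk* of an estimator $\hat\mu$ is $E\|\hat\mu-\mu\|^2$. Our benchmark is

$$R^*=\inf_\lambda R(\lambda),\qquad R(\lambda)=\|\mu-S_\lambda\mu\|^2+{\rm tr}(S_\lambda^2). \tag{2.3}$$

Note that ${\rm rank}(\Pi_0)\leqslant R^*\leqslant N$.

A *polynomial time estimator* is any algorithm, possibly randomized, that reads the times, the covariates and the responses and returns a vector $\hat\mu$, in time polynomial in the length of its input. Times and covariates are rational, and real numbers are handled to polynomially many binary digits.

## 3. Two fast estimators

### 3.1. *The two-step estimator*

Let $\tilde{\mathbf X}_j$ be the design matrix at time $t_j$, and suppose that it has rank $d$ for each $j$. The raw least squares estimate $b(t_j)$ has covariance $(\tilde{\mathbf X}_j^{\rm T}\tilde{\mathbf X}_j)^{-1}$. Denote the diagonal entries of this matrix by $\sigma_{rj}^2$ and the corresponding correlation matrix by $\Psi_j$. Put

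$$\kappa=\max_j\lambda_{\max}(\Psi_j)\big/\min_j\lambda_{\min}(\Psi_j). \tag{3.1}$$

Following Fan and Zhang (2000), we smooth each coefficient separately with inverse variance weights. For the $r$th curve we minimize

$$\sum_j\sigma_{rj}^{-2}\{b_r(t_j)-f(t_j)\}^2+\lambda\int f''^2 .$$

This applies $(I+\lambda P_r)^{-1}$ to the standardized raw estimates $b_r(t_j)/\sigma_{rj}$, where $P_r$ has entries $\sigma_{rj}P_{jl}\sigma_{rl}$. Let $p_r^+$ and $p_r^-$ be the largest and smallest positive eigenvalues of $P_r$. We choose $\lambda$ by Mallows's criterion from $0$, $\infty$ and the integer powers of 2 between $1/(2p_r^+)$ and $1/p_r^-$.

### 3.2. *A pooled estimator*

The second estimator needs no rank condition. It gives every curve the same allowance $D$ of degrees of freedom. Let $\psi(x)=x^2/(1+x^2)$, and let $D$ run over the values $1,2,4,\dots$ not exceeding $8N$.

If ${\rm rank}(K_r)>D$, let $\theta_r$ be the smallest integer power of 2 with ${\rm tr}\,\psi(\theta_rK_r)\geqslant D$. Put $\bar K=\sum(\theta_rK_r)^2$, the sum being over these $r$. Let $V_D$ be the space spanned by the range of $\Pi_0$, the ranges of the other $K_r$ and the eigenvectors of $\bar K$ with eigenvalue greater than 1. Let $\Pi_D$ be the projection onto $V_D$. The pooled estimator is $\Pi_{\hat D}y$, where $\hat D$ minimizes

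$$\|y-\Pi_Dy\|^2+100\,dD. \tag{3.2}$$

Both estimators run in polynomial time.

## 4. A family of hard designs

### 4.1. *Two testing problems*

Consider independent pairs $(x,\phi)$, where $x\in\mathbb R^k$ and $\phi$ is an angle. Under the *planted* hypothesis,

$$\phi=v^{\rm T}x+\phi_0+\nu\pmod{2\pi}, \tag{4.1}$$

where $(v,\phi_0)$ is an unknown secret and the noise $\nu$ is independent of $x$. Under the *null* hypothesis, $\phi$ is uniform and independent of $x$. We use two cases.

*Continuous learning with errors* (CLWE). Here $x\sim N(0,I_k)$, $\|v\|^2=8\pi k$, $\phi_0=0$ and $\nu\sim N(0,\pi/8)$. This is the problem of Bruna *et al.* (2021), with $\gamma=2\sqrt k$ and $\beta=1/4$ in their notation. They showed that an efficient solution would give efficient quantum algorithms for worst case lattice problems.

*Learning parity with noise* (LPN). Here $x$ is uniform on $\{-1,1\}^k$, and $v=-\pi s/2$ and $\phi_0=\pi\sum_is_i/2$ for some $s\in\{0,1\}^k$. The noise is $\pi$ with probability $1/4$ and 0 otherwise. Under the null hypothesis $\phi$ is uniform on $\{0,\pi\}$. The algorithm of Blum *et al.* (2003) takes time $\exp\{O(k/\log k)\}$.

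A test *solves* the problem if it accepts the planted hypothesis with probability at least $3/4$ for every secret, and with probability at most $1/4$ under the null hypothesis. It may draw as many pairs as its running time permits.

In both cases $\|v\|^2\leqslant36k$, and $\rho=E(\cos\nu)$ is known and lies in $[\frac12,1]$.

### 4.2. *The construction*

Fix a small number $a>0$ and put

$$G=\lfloor {\rm e}^{a^2k/60}\rfloor,\qquad g=\lceil50ak\rceil,\qquad q=\lfloor ak/5\rfloor,\qquad L=\lceil k2^q{\rm e}^{-0.4aq}\rceil,$$

$$B=\lceil(36{\rm e}k/g)^g\rceil,\qquad J=\lceil\log_2(B^2{\rm e}^g)\rceil,\qquad A=2^JB,$$

$$d=1+4(2J+1)\binom{k+g}{g}+2^qL,\qquad T=Gd,\qquad N=(d+1)T,$$

$$\lambda_0=(48T^4A^2)^{-1},\qquad \delta=\lambda_0/(NT),\qquad t_j=j/T .$$

The following steps do not use the secret.

*Step 1.* Draw pairs $(x_{jl},\phi_{jl})$ for $j\leqslant T$ and $l\leqslant G$. Draw independent uniform signs $\zeta_1,\dots,\zeta_T$.

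*Step 2.* For each multi-index $\alpha$ with $|\alpha|\leqslant g$, form

$$Z_{j\alpha}=\frac{\zeta_j}{G}\sum_{l=1}^G\exp({\rm i}\phi_{jl})\frac{x_{jl}^\alpha}{\sqrt{\alpha!}}. \tag{4.2}$$

Truncate its real and imaginary parts towards 0 to multiples of $2^{-J}$. Write each as $\sum_{i=-J}^J2^i(z_i^+-z_i^-)$ with $z_i^\pm\in\{0,1\}$. These digits are the *digit covariates* at time $t_j$.

*Step 3.* Draw independent $q\times k$ standard Gaussian matrices $\Gamma_1,\dots,\Gamma_L$, and put $h_\ell(x)={\rm sgn}(\Gamma_\ell x)$. For each $\ell\leqslant L$ and $\mathbf h\in\{-1,1\}^q$, define a *filter covariate*. It equals 1 at time $t_j$ if $h_\ell(x_{jl})=\mathbf h$ for some $l$, and 0 otherwise.

*Step 4.* Subject 0 has the constant covariate 1, the digit covariates and the filter covariates, making $d$ in all. Its responses are $\rho\zeta_j$ plus standard Gaussian noise. For $r=1,\dots,d$, subject $r$ has $r$th covariate $\delta$ and all other covariates 0, and its responses are standard Gaussian noise. Every subject is observed at all $T$ times. Subjects $1,\dots,d$ serve only to make the raw estimates exist.

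Under the null hypothesis the design carries no information about the signs $\zeta_j$, so every estimator has a loss of order $T=Gd$. Under the planted hypothesis, a fixed linear combination of the digit covariates nearly reproduces $\rho\zeta_j$, except at a few times at which it can be very large. The secret identifies a set of filter covariates that cover these times and few others. Leaving the corresponding curves almost unpenalized gives a risk of order $d$.

## 5. Main results

Conditions (a)–(d) are listed in Appendix A. Condition (a) is the Gaussian model of Section 2, and condition (b) says that the raw estimates exist. We write $C$ for absolute constants. The upper bounds come first.

*Theorem 1.* Under conditions (a) and (b), the two-step estimator has risk at most $C\kappa^2R^*$.

No smoothness is assumed, and the constant does not depend on $d$, $T$ or the pattern of missing visits. When $\kappa$ is bounded, $d$ separate one-dimensional searches do as well, up to a constant factor, as the ideal $d$-dimensional choice.

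*Theorem 2.* Under condition (a), the pooled estimator has risk at most $Cd\,R^*$.

The next theorem is the reduction. It involves no hardness assumption.

*Theorem 3.* There are absolute constants $a_0,C_0>0$ such that the following holds for either testing problem, all large $k$ and $C_0(k^{-1}\log k)^{1/2}\leqslant a\leqslant a_0$. Put

$$M=\exp\{C_0\,a\log(1/a)\,k\}.$$

There is a class $\mathcal H$ of models that satisfy conditions (a) and (b), have the dimensions given in Section 4.2 and have the following properties.

(i) Each model in $\mathcal H$ has $d\leqslant N\leqslant M$, $\kappa\leqslant M$ and $2d\leqslant R^*\leqslant600d$.

(ii) An estimator that examines $2^d$ spline fits has risk at most $CR^*$ throughout $\mathcal H$.

(iii) Any estimator with risk at most $Gd/1000$ throughout $\mathcal H$ yields a test that solves the problem in dimension $k$. The test calls the estimator once, on an input of length at most $M$, and otherwise takes time at most $M$.

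Condition (c) states that CLWE needs exponential time. Condition (d) states that LPN, or CLWE, cannot be solved in time $\exp(k^\tau)$ for some $\tau\in(\frac12,1)$.

*Corollary 1.* Consider any polynomial time estimator.

(i) Under condition (c), there are $\eta>0$ and a sequence of models with $N\to\infty$ on which its risk is at least $\max(N,d,\kappa)^\eta R^*$.

(ii) Under condition (d), for each $0<c<2-1/\tau$ there is a sequence of models with $N\to\infty$ on which its risk is at least $\exp\{(\log N)^c\}R^*$.

In both cases the models satisfy conditions (a) and (b), and exhaustive search has risk at most $CR^*$ on them.

Thus, under condition (c), no polynomial time estimator satisfies theorem 1 with $\kappa^{o(1)}$ in place of $\kappa^2$, or theorem 2 with $d^{o(1)}$ in place of $d$. This remains so if extra powers of $\log N$ are allowed. The conclusion covers every polynomial time implementation of cross-validation, restricted likelihood, back-fitting or posterior sampling.

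The same construction applies in two other settings.

*Corollary 2.* The lower bounds $N^\eta$ under condition (c) and $\exp\{(\log N)^c\}$ under condition (d) also hold for the following ratios, with independent $N(0,1)$ errors.

(i) The ratio of the risk to $R^*$ in additive crossed functional ANOVA, with a grand mean curve, $d-1$ time invariant factors coded 0 and 1, and missing visits allowed.

(ii) The ratio of the risk to $\min_b\{\|\mu-Xb\|^2+\|b\|_0\}$ in ordinary linear regression with $N$ observations and at most $2N$ covariates. Here $\|b\|_0$ is the number of non-zero entries.

The ratio in part (ii) is a form of the risk inflation of Foster and George (1994). Exhaustive search keeps it of order $\log N$ (Birgé and Massart, 2001). Part (ii) places no sparsity requirement on the estimator.

*Remark 1.* The lower bounds are conditional and concern worst case designs. They do not show that nested designs with few levels, such as the example of Fan and Zhang (2000), are hard. The exponent $\eta$ decreases as the exponent of the running time increases, and we have not determined the best powers in theorems 1 and 2.

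## Appendix A

### A.1. *Preliminaries*

We use the following conditions.

(a) Model (1.1) holds with a fixed design that is not identically 0, with $T\geqslant3$ and with independent $N(0,1)$ errors.

(b) Each $\tilde{\mathbf X}_j$ has rank $d$.

(c) For some $c_0>0$, no randomized algorithm solves CLWE in time $\exp(c_0k)$ for all large $k$.

(d) For some $\tau\in(\frac12,1)$ and one of the two problems in Section 4.1, no randomized algorithm solves that problem in time $\exp(k^\tau)$ for all large $k$.

Condition (a) gives $R^*\geqslant1$, and with condition (b) it gives $R^*\geqslant2d$. Conditions (c) and (d) are unproved. They are stronger than hardness against polynomial time, and are consistent with all algorithms known to us. An assumption of the type (d) for LPN was used by Yu and Zhang (2016).

We need two published results. Part (i) of the next lemma is due to Kneip (1994), and part (ii) follows from theorem 2.1 of Bellec (2018). Both are restated in section 1 of Bellec and Yang (2020).

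*Lemma 1.* Let $y\sim N(\mu,I)$. Let $B_1,\dots,B_m$, $m\geqslant2$, be symmetric matrices with eigenvalues in $[0,1]$, and put $R_0=\min_iE\|B_iy-\mu\|^2$.

(i) If the $B_i$ commute and are totally ordered in the positive semidefinite order, the fit that minimizes $\|y-B_iy\|^2+2\,{\rm tr}(B_i)$ has risk at most $C(R_0+1)$.

(ii) In general, there is a data-dependent convex combination of the $B_iy$ with risk at most $R_0+C\log m$.

*Lemma 2.* If $t_j=j/T$, then $\|P\|\leqslant48T^3$ and $\|P^+\|\leqslant T$.

*Proof.* Interpolate $b$ by the piecewise cubic function with zero slope at each $t_j$, constant on $[0,t_1]$. Its roughness is $12T^3\sum_j(b_{j+1}-b_j)^2\leqslant48T^3\|b\|^2$.

Next let $b$ be orthogonal to $\ker(P)$, which consists of the linear sequences. Any interpolant $f$ satisfies

$$\|b\|^2\leqslant\sum_j\{f(t_j)-f(0)-f'(0)t_j\}^2\leqslant T\int f''^2 .$$

Hence $b^{\rm T}Pb\geqslant\|b\|^2/T$. $\square$

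The remaining lemmas concern Section 4.2, with $a$ in the range given in theorem 3. We take $a_0\leqslant1/100$, so that $g\leqslant k$ and

$$\binom{k+g}{g}\leqslant(2{\rm e}k/g)^g\leqslant B .$$

Since $\log k\leqslant ak$, each of $B$, $A$, $N$, $TG$ and $1/\delta$ is at most $\exp\{Ca\log(1/a)k\}$. We choose $C_0$ large and then $a_0$ small, so that $TG\leqslant M\leqslant{\rm e}^{k/32}$.

Assume the planted hypothesis, and write $v=\|v\|w$ with $\|w\|=1$. We use the following terms.

- A vector $x$ is *regular* if $k/2\leqslant\|x\|^2\leqslant2k$, and *extreme* if $|w^{\rm T}x|>a\sqrt k$.
- It *collides* if $h_\ell(x)=\pm h_\ell(w)$ for some $\ell$.
- The filter covariates indexed by $(\ell,\pm h_\ell(w))$ are *active*.
- Time $j$ is *flagged* if some $x_{jl}$ collides, or equivalently if some active covariate of subject 0 equals 1 at $t_j$.

*Lemma 3.* For every secret, the following event $\mathcal E$ has probability at least $0.97$. All $x_{jl}$ are regular, every extreme $x_{jl}$ collides, at most $100d$ times are flagged and

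$$V=\sum_{j=1}^T\Big(G^{-1}\sum_{l=1}^G\cos\nu_{jl}-\rho\Big)^2\leqslant100d .$$

*Proof.* By the $\chi^2$ tail bounds, the probability that some $x_{jl}$ is not regular is at most $2TG{\rm e}^{-k/16}$. For LPN it is 0.

Fix a regular $x$ and put $u=|w^{\rm T}x|/\|x\|$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Therefore

$$p(x)={\rm pr}\{h_\ell(x)=\pm h_\ell(w)\}=2^{-q}\{(1+z)^q+(1-z)^q\},\qquad z=(2/\pi)\sin^{-1}u .$$

Since $2u/\pi\leqslant z\leqslant u$,

$$2^{-q}(1+2u/\pi)^q\leqslant p(x)\leqslant2^{1-q}{\rm e}^{qu}. \tag{A.1}$$

If $x$ is extreme then $u>a/\sqrt2$, so $p(x)\geqslant2^{-q}{\rm e}^{0.4aq}$ and $Lp(x)\geqslant k$. The probability that some regular extreme $x_{jl}$ fails to collide is thus at most $TG{\rm e}^{-k}$.

In both testing problems $E\exp(t|w^{\rm T}x|)\leqslant2\exp(t^2/2)$ for $t\geqslant0$. For regular $x$ we have $u\leqslant(2/k)^{1/2}|w^{\rm T}x|$. By inequality (A.1), the probability that $x_{jl}$ is regular and collides is at most

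$$8k\exp(-0.4aq+q^2/k)\leqslant8k\,{\rm e}^{-0.2aq}\leqslant9k\,{\rm e}^{-a^2k/25}\leqslant{\rm e}^{-a^2k/30}\leqslant G^{-2}.$$

The third inequality uses $a^2k\geqslant C_0^2\log k$. The expected number of regular colliding vectors is therefore at most $T/G=d$.

Also $E(V)\leqslant T/G=d$. Two applications of Markov's inequality give

$${\rm pr}(\mathcal E^{\rm c})\leqslant0.02+3TG{\rm e}^{-k/16}\leqslant0.03 . \qquad\square$$

*Lemma 4.* On $\mathcal E$ there are coefficient curves, bounded by $A$ at the design times, for which the mean response of subject 0 at $t_j$ is exactly $\rho\zeta_j$. Moreover $R(\lambda)\leqslant600d$ when $\lambda_r=\lambda_0$ for active $r$ and $\lambda_r=\infty$ otherwise.

*Proof.* Put $c_\alpha={\rm e}^{-{\rm i}\phi_0}(-{\rm i})^{|\alpha|}v^\alpha/\sqrt{\alpha!}$. For any $z\in\mathbb R^k$ with $\|z\|^2\leqslant36k$, the multinomial theorem gives

$$\sum_{|\alpha|\leqslant g}\frac{z^{2\alpha}}{\alpha!}=\sum_{m\leqslant g}\frac{\|z\|^{2m}}{m!}\leqslant\Big(\frac{36k}{g}\Big)^g\sum_{m\leqslant g}\frac{g^m}{m!}\leqslant B .$$

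Hence $\sum_\alpha|c_\alpha|^2\leqslant B$ and $\sum_\alpha|Z_{j\alpha}|^2\leqslant B$.

Let $\bar Z_{j\alpha}$ be the truncated values and put $m_j={\rm Re}\sum_\alpha c_\alpha\bar Z_{j\alpha}$. Then $|m_j|\leqslant B$. Also $m_j$ is a linear combination of the digit covariates, with coefficients that do not depend on $j$ and are bounded by $A$. Truncation changes $m_j$ by at most $\sqrt2\,B2^{-J}\leqslant{\rm e}^{-g}$. Before truncation,

$$\sum_\alpha c_\alpha Z_{j\alpha}=\frac{\zeta_j}{G}\sum_{l}{\rm e}^{{\rm i}(\phi_{jl}-\phi_0)}\sum_{m\leqslant g}\frac{(-{\rm i}v^{\rm T}x_{jl})^m}{m!}.$$

If $j$ is not flagged, no $x_{jl}$ is extreme, so $|v^{\rm T}x_{jl}|\leqslant6ak$. The inner sum then differs from $\exp(-{\rm i}v^{\rm T}x_{jl})$ by at most

$$\frac{(6ak)^{g+1}}{(g+1)!}\leqslant\Big(\frac{6{\rm e}}{50}\Big)^{g+1}\leqslant{\rm e}^{-g}.$$

By equation (4.1), $|m_j-\zeta_jG^{-1}\sum_l\cos\nu_{jl}|\leqslant2{\rm e}^{-g}$ for such $j$. Consequently

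$$\sum_{j\text{ not flagged}}(\rho\zeta_j-m_j)^2\leqslant2V+8T{\rm e}^{-2g}\leqslant201d. \tag{A.2}$$

We now define the curves. The digit covariates receive the constant coefficients found above. At a flagged time, choose one active covariate that equals 1 and give its curve the value $\rho\zeta_j-m_j$. At a time that is not flagged, give this value to the curve of the constant covariate. Set all other values to 0 and interpolate smoothly. These curves have the stated mean and bound.

For the bias, let $b^0$ be the same collection of curves, with the curve of the constant covariate replaced by 0. The fit $S_\lambda\mu$ minimizes expression (2.1) with $y=\mu$. By inequality (A.2) and lemma 2,

$$\|\mu-S_\lambda\mu\|^2\leqslant\Big\|\mu-\sum_rX_rb_r^0\Big\|^2+\lambda_0\|P\|\,TA^2\leqslant201(1+\delta^2)d+1 .$$

For the variance, let $U$ be spanned by the range of $\Pi_0$ and the co-ordinate vectors of subject 0 at the flagged times. Then $\dim U\leqslant102d$. Let $z$ be a unit vector orthogonal to $U$. For active $r$ we have $X_r^{\rm T}z=\delta z_{(r)}$, where $z_{(r)}$ is the part of $z$ that belongs to subject $r$. By equation (2.2) and lemma 2,

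$$z^{\rm T}S_\lambda z\leqslant z^{\rm T}K_\lambda z\leqslant T\delta^2/\lambda_0\leqslant1/N .$$

Thus ${\rm tr}(S_\lambda^2)\leqslant{\rm tr}(S_\lambda)\leqslant102d+1$. Adding the two bounds proves the lemma. $\square$

### A.2. *Proofs*

#### A.2.1. *Proof of theorem 1*

Use the standardized parameter $c$, with entries $\beta_r(t_j)/\sigma_{rj}$. Its information matrix $\Omega$ is the direct sum of the $\Psi_j^{-1}$, and the loss is $(\hat c-c)^{\rm T}\Omega(\hat c-c)$. The extreme eigenvalues of $\Omega$ satisfy $\omega_-\leqslant1\leqslant\omega_+$ and $\omega_+/\omega_-=\kappa$.

By continuity it suffices to compare with finite $\lambda$. Let $\Lambda$ be the direct sum of the $\lambda_rP_r$. The joint spline has

$$R(\lambda)=u^{\rm T}\Omega u+{\rm tr}\{(I+\Omega^{-1/2}\Lambda\Omega^{-1/2})^{-2}\},\qquad u=(\Omega+\Lambda)^{-1}\Lambda c .$$

The matrix $H=(I+\Lambda/\omega_-)^{-1}$ smooths each curve separately. The ordered eigenvalues of $\Omega^{-1/2}\Lambda\Omega^{-1/2}$ are at most those of $\Lambda/\omega_-$, so ${\rm tr}(H^2)\leqslant{\rm tr}(S_\lambda^2)$. Also

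$$c-Hc=(\omega_-I+\Lambda)^{-1}\Lambda c=(\omega_-I+\Lambda)^{-1}(\Lambda+\Omega)u .$$

It follows that

$$\|c-Hc\|\leqslant\|u\|+\|\Omega u\|/\omega_-\leqslant2\omega_+^{1/2}\omega_-^{-1}(u^{\rm T}\Omega u)^{1/2},$$

and hence

$$\omega_+\{\|c-Hc\|^2+{\rm tr}(H^2)\}\leqslant4\kappa^2R(\lambda). \tag{A.3}$$

Restricting the smoothing parameter of the $r$th curve to the grid multiplies its Euclidean risk by at most 4. Indeed, a value below $1/p_r^+$ may be replaced by 0, and a value between $1/p_r^+$ and $1/p_r^-$ may be rounded down. Either change reduces the bias and at most quadruples the variance. A value above $1/p_r^-$ may be replaced by $\infty$, which reduces the variance and at most quadruples the squared bias.

For fixed $r$, the standardized raw estimates are independent with unit variance, and the candidate smoothers are ordered. Apply lemma 1(i) to each curve and sum over $r$. The risk is at most

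$$C\omega_+\{\|c-Hc\|^2+{\rm tr}(H^2)+d\}.$$

The theorem follows from inequality (A.3), $\omega_+\leqslant\kappa$ and $2d\leqslant R^*$. $\square$

#### A.2.2. *Proof of theorem 2*

We first bound the dimension of $V_D$. Since $\psi(2x)\leqslant4\psi(x)$, we have ${\rm tr}\,\psi(\theta_rK_r)\leqslant4D$. The number of eigenvalues of $\bar K$ above 1 is at most

$$2\,{\rm tr}\{\bar K(I+\bar K)^{-1}\}=2\sum_r{\rm tr}\{(\theta_rK_r)^2(I+\bar K)^{-1}\}\leqslant2\sum_r{\rm tr}\,\psi(\theta_rK_r).$$

Therefore $\dim V_D\leqslant2d+8dD\leqslant10dD$.

Next we bound the approximation error. Choose $\lambda$ with $R=R(\lambda)\leqslant2R^*$, and take the grid value $D$ with $2R\leqslant D<4R$. We have $\psi(x)\leqslant2x^2/(1+x)^2$, and $K_\lambda-\lambda_r^{-1}K_r$ is positive semidefinite. Thus

$${\rm tr}\,\psi(\lambda_r^{-1}K_r)\leqslant2\,{\rm tr}(S_\lambda^2)\leqslant D,$$

so $\lambda_r^{-1}\leqslant\theta_r$ whenever ${\rm rank}(K_r)>D$.

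Put $z=\mu-S_\lambda\mu$. Then $\|z\|^2\leqslant R$, and equation (2.2) gives $\mu=\Pi_0\mu+z+K_\lambda z$. For a unit vector $u$ orthogonal to $V_D$,

$$|u^{\rm T}\mu|\leqslant\|z\|\Big(1+\sum_r\|\theta_rK_ru\|\Big)\leqslant\|z\|\{1+(d\,u^{\rm T}\bar Ku)^{1/2}\}\leqslant2(dR)^{1/2},$$

where the sum is over the $r$ with ${\rm rank}(K_r)>D$. Hence $\mu_D=\Pi_D\mu$ satisfies $\|\mu-\mu_D\|^2\leqslant4dR$.

The selection step is a standard argument; compare Birgé and Massart (2001). Let $\hat\mu=\Pi_{\hat D}y$, and let $W_{D'}$ be the squared length of the projection of $\epsilon$ onto the span of $V_{D'}$ and $\mu_D$. By criterion (3.2),

$$\|\hat\mu-\mu\|^2\leqslant\|\mu_D-\mu\|^2+2\epsilon^{\rm T}(\hat\mu-\mu_D)+100d(D-\hat D).$$

The cross-term is at most $4W_{\hat D}+\frac12\|\hat\mu-\mu\|^2+\frac12\|\mu_D-\mu\|^2$. Therefore

$$\|\hat\mu-\mu\|^2\leqslant3\|\mu_D-\mu\|^2+200dD+8\sum_{D'}(W_{D'}-22dD')_+ .$$

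Each $W_{D'}$ is $\chi^2$ distributed with at most $m=11dD'$ degrees of freedom, and

$$E(\chi_m^2-2m)_+\leqslant E(\chi^2_m-m)^4/m^3\leqslant60/m .$$

The sum over $D'=1,2,4,\dots$ thus has bounded expectation, and the risk is at most $CdR^*$. $\square$

#### A.2.3. *Proof of theorem 3*

Let $\mathcal H$ consist of all designs that arise on the event $\mathcal E$ for some secret, together with the curves of lemma 4.

*Part (i).* We have $\tilde{\mathbf X}_j^{\rm T}\tilde{\mathbf X}_j=z_jz_j^{\rm T}+\delta^2I$, where $z_j\in\{0,1\}^d$ is the covariate vector of subject 0. Thus condition (b) holds, and this matrix has condition number at most $\chi=1+d/\delta^2$. The eigenvalues of $\Psi_j$ lie in $[1/\chi,\chi]$, so $\kappa\leqslant\chi^2\leqslant M$. The bounds on $R^*$ follow from condition (b) and lemma 4.

*Part (ii).* Apply lemma 1(ii) to the $2^d$ matrices $S_\lambda$ with $\lambda\in\{\lambda_0,\infty\}^d$. By lemma 4 the risk is at most $600d+Cd\leqslant CR^*$.

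*Part (iii).* The test draws the pairs, and accepts the null hypothesis at once if some $x_{jl}$ is not regular. Otherwise it completes steps 1–4 and runs the estimator. Let $\hat\mu_{0j}$ be the fitted values for subject 0. The test accepts the planted hypothesis if

$$\sum_{j=1}^T(\hat\mu_{0j}-\rho\zeta_j)^2\leqslant T/100. \tag{A.4}$$

The construction takes time polynomial in $N$, which is at most $M$ when $C_0$ is large. Arithmetic with polynomially many digits in $k$ suffices. The bounds in lemma 4 have room for an error in the last retained digit, and the probability of a wrong sign in step 3 can be made negligible.

Suppose that the planted hypothesis holds. Condition on a realization of steps 1–3 in $\mathcal E$, and consider the corresponding model in $\mathcal H$. In that model the risk is at most $T/1000$, so inequality (A.4) holds with probability at least $0.9$.

The responses generated in step 4 differ from that model only in having mean 0 for subjects $1,\dots,d$. The two mean vectors are at squared distance at most $\delta^2dTA^2\leqslant10^{-4}$. The two Gaussian distributions are therefore at total variation distance at most $0.005$. By lemma 3, the test accepts the planted hypothesis with probability at least $0.97\times0.895>3/4$.

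Suppose now that the null hypothesis holds. Then $\exp({\rm i}\phi_{jl})$ is symmetrically distributed and independent of $x_{jl}$. The whole collection

$$\{x_{jl},\ \zeta_j\exp({\rm i}\phi_{jl}),\ \Gamma_\ell\}$$

is therefore independent of $(\zeta_1,\dots,\zeta_T)$, and the design is a function of this collection. Given the design, the responses and the internal randomness of the estimator, the $\zeta_j$ are independent, with odds $\exp\{2\rho Y_0(t_j)\}$.

If $|Y_0(t_j)|\leqslant1$, each sign has conditional probability at least $(1+{\rm e}^2)^{-1}>0.119$. The events $|Y_0(t_j)|\leqslant1$ are independent, and each has probability at least $0.477$. By Chebyshev's inequality, with probability tending to 1 there are at least $T/20$ indices with $\zeta_j\hat\mu_{0j}\leqslant0$. Each of them contributes at least $\rho^2\geqslant1/4$ to the sum in inequality (A.4), which is then at least $T/80$. Hence the test accepts the planted hypothesis with probability at most $1/4$ for large $k$. $\square$

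#### A.2.4. *Proof of corollary 1*

Suppose that the estimator takes time at most $m^b$ on inputs of length $m$, where $b\geqslant1$. The test of theorem 3 then takes time at most $2M^b$. If this is within the limit in condition (c) or (d), the test must fail for infinitely many $k$. For each such large $k$, some model in $\mathcal H$ has risk greater than

$$Gd/1000\geqslant GR^*/(6\times10^5)\geqslant\exp(a^2k/100)\,R^*. \tag{A.5}$$

For part (i), fix a rational $a\leqslant a_0$ with $2bC_0a\log(1/a)\leqslant c_0$. Then $2M^b\leqslant\exp(c_0k)$ for large $k$. The factor in inequality (A.5) equals $M^\eta$, with

$$\eta=a/\{100C_0\log(1/a)\},$$

and $M\geqslant\max(N,d,\kappa)$.

For part (ii), choose $\tau'\in(\frac12,\tau)$ with $c\tau'<2\tau'-1$, and put $a=k^{\tau'-1}$. Then $\log M\leqslant C_0k^{\tau'}\log k$. For large $k$ it follows that $2M^b\leqslant\exp(k^\tau)$ and

$$a^2k/100=k^{2\tau'-1}/100\geqslant(\log M)^c\geqslant(\log N)^c .$$

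The last assertion of the corollary is part (ii) of theorem 3. $\square$

#### A.2.5. *Proof of corollary 2*

Delete subjects $1,\dots,d$, so that there are now $N=T$ observations.

For part (i), regard each observation as a separate subject who is seen once. One covariate is constant and the others take the values 0 and 1, so the model is of the stated form. Lemma 4 holds with $\delta=0$, and gives $R^*\leqslant600d$.

For part (ii), let $X$ consist of the digit covariates and the $T$ columns of the identity matrix. Give the digit covariates their coefficients from lemma 4, and use the identity columns to fit the flagged times exactly. By inequality (A.2),

$$\|\mu-Xb\|^2+\|b\|_0\leqslant201d+101d\leqslant600d .$$

In both cases the analysis of test (A.4) and the argument of Section A.2.4 apply without change. $\square$

## References

Alman, J. and Williams, R. (2017) Probabilistic rank and matrix rigidity. In *Proc. 49th ACM Symp. Theory of Computing*.

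Bellec, P. C. (2018) Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, **46**, 30–59.

Bellec, P. C. and Yang, D. (2020) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In *Proc. 37th Int. Conf. Machine Learning*. (arXiv:1905.12517.)

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Blum, A., Kalai, A. and Wasserman, H. (2003) Noise-tolerant learning, the parity problem, and the statistical query model. *J. Ass. Comput. Mach.*, **50**, 506–519.

Brumback, B. and Rice, J. A. (1998) Smoothing spline models for the analysis of nested and crossed samples of curves (with discussion). *J. Am. Statist. Ass.*, **93**, 961–994.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021) Continuous LWE. In *Proc. 53rd ACM Symp. Theory of Computing*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024) Computational-statistical gaps for improper learning in sparse linear regression. In *Proc. 37th Conf. Learning Theory*.

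Charikar, M. (2002) Similarity estimation techniques from rounding algorithms. In *Proc. 34th ACM Symp. Theory of Computing*.

Daniely, A. (2016) Complexity theoretic limitations on learning halfspaces. In *Proc. 48th ACM Symp. Theory of Computing*.

Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022) Cryptographic hardness of learning halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*, vol. 35.

Fan, J. and Zhang, J.-T. (2000) Two-step estimation of functional linear models with applications to longitudinal data. *J. R. Statist. Soc.* B, **62**, 303–322.

Feng, J. and Simon, N. (2020) An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sin.*, **30**. (arXiv:1903.12297.)

Foster, D. P. and George, E. I. (1994) The risk inflation criterion for multiple regression. *Ann. Statist.*, **22**, 1947–1975.

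Foster, D., Karloff, H. and Thaler, J. (2015) Variable selection is hard. In *Proc. 28th Conf. Learning Theory*.

Gu, C. and Ma, P. (2005) Optimal smoothing in nonparametric mixed-effect models. *Ann. Statist.*, **33**, 1357–1379.

Gu, C. and Wahba, G. (1991) Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Scient. Statist. Comput.*, **12**, 383–398.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024) Sparse linear regression and lattice problems. In *Proc. Theory of Cryptography Conf.*

Hoover, D. R., Rice, J. A., Wu, C. O. and Yang, L.-P. (1998) Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. *Biometrika*, **85**, 809–822.

Indyk, P. and Motwani, R. (1998) Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proc. 30th ACM Symp. Theory of Computing*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024) Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proc. 37th Conf. Learning Theory*.

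Kneip, A. (1994) Ordered linear smoothers. *Ann. Statist.*, **22**, 835–866.

Li, K.-C. (1986) Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, **14**, 1101–1112.

Tiegel, S. (2023) Hardness of agnostically learning halfspaces from worst-case lattice problems. In *Proc. 36th Conf. Learning Theory*.

Wood, S. N. (2000) Modelling and smoothing parameter estimation with multiple quadratic penalties. *J. R. Statist. Soc.* B, **62**, 413–428.

Yu, Y. and Zhang, J. (2016) Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *Advances in Cryptology, CRYPTO 2016*.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. 27th Conf. Learning Theory*.
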